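\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{\Large A Short Proof of the Supremum Capacity of Single Server PIR with Private Coded Side Information That Involves the Desired Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits PIR-PCSI-II, the single server private information retrieval problem in which a user holds a random linear combination of $M$ out of $K$ messages, $2\le M\le K$, and wants one of those $M$ messages. The query is independent of the messages and must perfectly hide the desired index together with the support of the combination. Decoding must be error-free. Lu and Jafar, completing the work of Heidarzadeh, Kazemi and Sprintson, showed that the supremum of the capacity over finite fields is $\max\{2/K,\,1/(K-M+1)\}$. Their proof combines two converse arguments with two separately analyzed schemes. We give a short, self-contained proof for all $2\le M\le K$. The converse bounds the terms of one chain rule expansion of the answer, with no division into parameter regimes. For achievability, the two known schemes are obtained from one construction in which the server returns a coset of an additive code.
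\end{abstract}

\section{Introduction}
Private information retrieval (PIR) asks how much a user must download in order to obtain one of $K$ stored messages while concealing which one \cite{CGKS,SJ}. With one server and perfect privacy, all $K$ messages must be downloaded \cite{CGKS}. Kadhe et al.\ \cite{KGHES} observed that this cost drops if the user holds side information unknown to the server. Heidarzadeh, Kazemi and Sprintson \cite{HKS19,HKS} then studied private \emph{coded} side information (PCSI), which is a linear combination of $M$ messages whose support must also be concealed. The setting in which the desired message belongs to this support is called PIR-PCSI-II.

For this setting, Heidarzadeh et al.\ achieved the rate $1/(K-M+1)$ over large enough fields with generalized Reed--Solomon (GRS) codes. They proved it optimal for $M>(K+1)/2$ and conjectured that it is always optimal \cite{HKS}. Lu and Jafar \cite[Theorem 1]{LJ} disproved the conjecture by showing that for $2\le M\le (K+1)/2$ the supremum of the capacity over fields is $2/K$. Their converse uses $M-1$ different demands with sliding supports, recovers $2M-2$ messages by successive cancellation, and passes from subsets of this size to all $K$ messages by a Han-type inequality. Since this needs $2M-2\le K$, they rely on the separate converse of \cite{HKS} for large $M$.

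Our contribution is a simpler proof of the entire capacity formula, including the part that \cite{LJ} takes from \cite{HKS}. Table~\ref{tab:compare} compares the two proofs. The main idea is in the converse. Let each message have $L$ symbols, put first the message about which the answer reveals least, and let $t$ be the amount revealed. In the chain rule expansion of the answer, every message contributes at least $t$. We show that every message from the $M^{th}$ onward also contributes at least $L-t$, because it could be the last term of a combination that supplies the missing $L-t$ symbols of the first message. Whatever the value of $t$, these contributions add up to at least $L\min(K/2,K-M+1)$.

\begin{table}[t]
\caption{Ingredients of the two proofs}
\label{tab:compare}
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Proof in \cite{LJ} & This work\\ \hline
Converse, $M\le (K+1)/2$ & Sliding supports, cancellation, Han-type inequality & One chain rule expansion\\ \cline{1-2}
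Converse, $M>(K+1)/2$ & Separate proof, cited from \cite{HKS} & for all $M$\\ \hline
Rate $2/K$ & Matrix representation of $\F_q$, distribution of its rows & One coset scheme\\ \cline{1-2}
Rate $1/(K-M+1)$ & Separate GRS protocol, cited from \cite{HKS} & applied to two codes\\ \hline
\end{tabular}
\end{table}

Several ingredients come from earlier work, and all of them are proved again here. Lemma~\ref{lem:dec} is the necessary condition of \cite[Lemma 1]{HKS}. Fixing the demand while varying the support occurs in the scalar-linear converse of \cite{HKS19}. The bound of $t$ per message is used in \cite[Lemma 3]{LJ} to study redundancy in the side information. What we have not seen before is the complementary bound $L-t$, and the observation that the two bounds together give the full converse. The two schemes are in substance those of \cite{LJ} and \cite{HKS}, as is the use of the random coefficients to mask the query. Our part there is the common criterion in Lemma~\ref{lem:coset}, which makes each scheme a short check. For uncoded side information, the view of an answer as the syndrome of a code is developed in \cite{KHSK}.

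Section~\ref{sec:state} gives the model and Section~\ref{sec:main} the theorem. The proof is in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes.

\emph{Notation}: Random variables are bold and their realizations are not. We write $[n]=\{1,\dots,n\}$ and $\bm W_{[n]}=(\bm W_1,\dots,\bm W_n)$, both empty for $n=0$. Also, $z^+=\max(z,0)$ and $\F_q^\times=\F_q\setminus\{0\}$. Information is measured with logarithms to base $q$.

\section{Problem Statement}\label{sec:state}
We use the model of \cite{LJ}. Fix $2\le M\le K$. The server holds messages $\bm W_1,\dots,\bm W_K$ that are independent and uniform over $\F_q^L$. The support $\bm{\cS}$ is a uniformly random $M$-element subset of $[K]$, and the desired index $\bm\theta$ is uniform over $\bm{\cS}$. Call a pair $(\theta,\cS)$ \emph{valid} if $\theta\in\cS\subseteq[K]$ and $|\cS|=M$. The coefficient vector $\bm\Lambda$ is uniform over $(\F_q^\times)^M$ and independent of $(\bm\theta,\bm{\cS})$. We label its entries by the elements of the support in increasing order, and define
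\begin{align}
\bm Y^{[\cS,\Lambda]}=\sum_{k\in\cS}\lambda_k\bm W_k .
\end{align}

The user knows $\bm\theta,\bm{\cS},\bm\Lambda$ and $\bm Y^{[\bm{\cS},\bm\Lambda]}$, and sends a discrete random query $\bm Q$. On receiving $Q$, the server returns $\bm\Delta_Q=\phi_Q(\bm W_{[K]})$, where $\phi_Q$ is an arbitrary function into a finite alphabet $\mathcal A_Q$. A scheme must satisfy
\begin{align}
&\text{[Independence]} && I(\bm W_{[K]};\bm Q,\bm\theta,\bm{\cS},\bm\Lambda)=0,\label{eq:ind}\\
&\text{[Privacy]} && I(\bm\theta,\bm{\cS};\bm Q,\bm W_{[K]})=0,\label{eq:priv}\\
&\text{[Correctness]} && H(\bm W_{\bm\theta}\mid \bm\Delta_{\bm Q},\bm Y^{[\bm{\cS},\bm\Lambda]},\bm Q,\bm\theta,\bm{\cS},\bm\Lambda)=0.\label{eq:corr}
\end{align}
Given \eqref{eq:ind}, condition \eqref{eq:priv} says exactly that $\bm Q$ is independent of $(\bm\theta,\bm{\cS})$. The coefficients need not remain private.

The download cost is $D=\mathbb E[\log_q|\mathcal A_{\bm Q}|]$ and the rate is $L/D$. The supremum of the rate over all schemes, all lengths $L$ and all finite fields $\F_q$ is the supremum capacity $C^{\sup}_{\text{PCSI-II}}$.

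\section{Main Result}\label{sec:main}
\begin{theorem}[{Lu and Jafar \cite{LJ}; Heidarzadeh et al.\ \cite{HKS} for $M>(K+1)/2$}]\label{thm:main}
For all $2\le M\le K$,
\begin{align}
C^{\sup}_{\textnormal{PCSI-II}}=\max\left(\frac2K,\ \frac1{K-M+1}\right).
\end{align}
\end{theorem}

Throughout, let
\begin{align}
d=\min(K/2,\ K-M+1).
\end{align}
Section~\ref{sec:conv} proves that $D\ge dL$ for every scheme, linear or not, for all $q$ and $L$. Section~\ref{sec:ach} takes $L=1$ and achieves $D=K/2$ when $q$ is a square, and $D=K-M+1$ when $q\ge\max(K,3)$. Together these statements give the theorem.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\subsection{Converse}\label{sec:conv}
Fix a query $Q$ of positive probability and write $\bm\Delta=\phi_Q(\bm W_{[K]})$.

\begin{lemma}\label{lem:dec}
For every valid $(\theta,\cS)$ there is $\Lambda\in(\F_q^\times)^M$ with $H(\bm W_\theta\mid\bm\Delta,\bm Y^{[\cS,\Lambda]})=0$.
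\end{lemma}
\begin{proof}
By privacy, $(Q,\theta,\cS)$ has positive probability, and hence so does $(Q,\theta,\cS,\Lambda)$ for some $\Lambda$. Conditioned on this event, the stated entropy is zero by \eqref{eq:corr}. By \eqref{eq:ind}, the conditioning does not change the distribution of the messages, so it can be dropped.
\end{proof}

The conclusion of Lemma~\ref{lem:dec} is unaffected by renumbering the messages, so assume that $k=1$ minimizes $I(\bm W_k;\bm\Delta)$. Define
\begin{align}
t=I(\bm W_1;\bm\Delta),\qquad u_k=I(\bm W_k;\bm\Delta\mid\bm W_{[k-1]}).
\end{align}
Since the messages are independent, for every $k\in[K]$,
\begin{align}
u_k=I(\bm W_k;\bm\Delta,\bm W_{[k-1]})\ge I(\bm W_k;\bm\Delta)\ge t.\label{eq:first}
\end{align}

Now let $M\le k\le K$. Let $\bm Y$ be the combination given by Lemma~\ref{lem:dec} for $\theta=1$ and $\cS=[M-1]\cup\{k\}$, a valid pair because $M\ge2$. Thus $\bm Y$ is a non-zero multiple of $\bm W_k$ plus a function of $\bm W_{[k-1]}$. We have
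\begin{align}
u_k&=I(\bm Y;\bm\Delta\mid\bm W_{[k-1]})\label{eq:a}\\
&=I(\bm Y;\bm\Delta,\bm W_{[k-1]})\label{eq:b}\\
&\ge I(\bm Y;\bm W_1\mid\bm\Delta)\label{eq:c}\\
&=H(\bm W_1\mid\bm\Delta)=L-t.\label{eq:second}
\end{align}
Step \eqref{eq:a} holds because $\bm Y$ and $\bm W_k$ determine each other given $\bm W_{[k-1]}$. Step \eqref{eq:b} holds because $\bm Y$ is uniform given $\bm W_{[k-1]}$, and so independent of it. Step \eqref{eq:c} follows from the chain rule, as $1\in[k-1]$. Step \eqref{eq:second} holds because $(\bm\Delta,\bm Y)$ determines $\bm W_1$.

So all $K$ of the $u_k$ are at least $t$, and the last $K-M+1$ are at least $\max(t,L-t)=t+(L-2t)^+$. Since $K\ge 2d$ and $K-M+1\ge d$, the chain rule gives
\begin{align}
\log_q|\mathcal A_Q|\ge I(\bm W_{[K]};\bm\Delta)=\sum_{k=1}^K u_k&\ge Kt+(K-M+1)(L-2t)^+\label{eq:sum}\\
&\ge 2dt+d(L-2t)=dL.
\end{align}
Taking the expectation over the query yields $D\ge dL$.\hfill$\square$

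\subsection{Achievability}\label{sec:ach}
By asking the server to rescale the messages, the user can privately replace the coefficients of the side information by any non-zero values it likes. This leads to the following criterion.

\begin{lemma}\label{lem:coset}
Let $\cC$ be an additive subgroup of $\F_q^K$. Suppose that for every valid $(\theta,\cS)$ there are $c_k\in\F_q^\times$, $k\in\cS$, such that
\begin{align}
x\in\cC\ \text{ and }\ \sum_{k\in\cS}c_kx_k=0\quad\Longrightarrow\quad x_\theta=0.\label{eq:crit}
\end{align}
Then there is a scheme with $L=1$ and $D=K-\log_q|\cC|$.
\end{lemma}
\begin{proof}
Fix such $c_k$ for each valid pair. A user with the pair $(\theta,\cS)$ sends $\bm Q=(\bm v_1,\dots,\bm v_K)$, where $\bm v_k=\bm\lambda_k/c_k$ for $k\in\cS$, and the other $\bm v_k$ are fresh independent uniform elements of $\F_q^\times$. The query does not involve the messages, and it is uniform over $(\F_q^\times)^K$ for every $(\theta,\cS)$. Hence \eqref{eq:ind} and \eqref{eq:priv} hold.

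The server forms $\bm X=(\bm v_1\bm W_1,\dots,\bm v_K\bm W_K)$ and returns the coset $\bm X+\cC$, which is one of $q^K/|\cC|$ possibilities. The side information equals $\sum_{k\in\cS}c_k\bm X_k$. If two values of $\bm X$ give the same coset and the same side information, then \eqref{eq:crit} applies to their difference, so they agree in coordinate $\theta$. The user therefore learns $\bm X_\theta$, and with it $\bm W_\theta=\bm X_\theta/\bm v_\theta$.
\end{proof}

It remains to check \eqref{eq:crit} for two codes.

\emph{1) Download $K/2$, for $q$ a square.} Take $\cC=\F_{\sqrt q}^K$, where $\F_{\sqrt q}$ is the subfield of order $\sqrt q$, so that $|\cC|=q^{K/2}$. Choose $c_\theta\in\F_q\setminus\F_{\sqrt q}$, and $c_k=1$ for $k\in\cS\setminus\{\theta\}$. If $x\in\cC$ and $x_\theta\ne0$, then $c_\theta x_\theta$ is the only term of $\sum_{k\in\cS}c_kx_k$ outside the subfield. The sum thus lies outside the subfield, and in particular is non-zero.

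\emph{2) Download $K-M+1$, for $q\ge\max(K,3)$.} Fix distinct $\omega_1,\dots,\omega_K\in\F_q$ and take the Reed--Solomon code
\begin{align}
\cC=\{(f(\omega_1),\dots,f(\omega_K)) : f\in\F_q[z],\ \deg f\le M-2\},
\end{align}
which has $q^{M-1}$ elements. Lagrange interpolation from the $M-1$ points indexed by $\cS\setminus\{\theta\}$ shows that every $x\in\cC$ satisfies
\begin{align}
x_\theta=\sum_{k\in\cS\setminus\{\theta\}}c_kx_k,\qquad\text{where}\quad c_k=\prod_{j\in\cS\setminus\{\theta,k\}}\frac{\omega_\theta-\omega_j}{\omega_k-\omega_j}\ne0.
\end{align}
Use these $c_k$ together with any $c_\theta\in\F_q\setminus\{0,-1\}$. Then $\sum_{k\in\cS}c_kx_k=(1+c_\theta)x_\theta$, which vanishes only if $x_\theta=0$.

This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\medskip
The remark and example below are not needed for the proof.

\begin{remark}
The same argument gives the redundancy result \cite[Theorem 2]{LJ}. Suppose that for each $(\cS,\Lambda)$ the user retains only a function of $\bm Y^{[\cS,\Lambda]}$ with entropy at most $\alpha L$, where $0\le\alpha\le1$. Lemma~\ref{lem:dec} then holds with this function in place of $\bm Y^{[\cS,\Lambda]}$, so $L-t=H(\bm W_1\mid\bm\Delta)\le\alpha L$. The right side of \eqref{eq:sum} is at least $Kt$, and also at least $dL+(K-2d)t$. Hence, over every field,
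\begin{align}
D/L\ge\max\big(K(1-\alpha),\ d+(K-2d)(1-\alpha)\big).
\end{align}
Approaching the rate $1/d$ therefore requires $\alpha\ge1/2$. It requires $\alpha=1$ if $d<K/2$, that is, if $M>(K+2)/2$. If $d=K/2$, then $\alpha=1/2$ suffices for square $q$. Indeed, for the first code, $x_\theta\ne0$ puts the sum outside $\F_{\sqrt q}$, so the decoder needs only the coset $\bm Y^{[\cS,\Lambda]}+\F_{\sqrt q}$.
\end{remark}

\begin{example}
Let $K=5$, $M=3$ and $\F_4=\{0,1,\gamma,\gamma+1\}$ with $\gamma^2=\gamma+1$. Write the rescaled messages as $\bm X_k=\bm a_k+\bm b_k\gamma$, with bits $\bm a_k,\bm b_k$. Returning the coset of $\F_2^5$ amounts to returning $\bm b_1,\dots,\bm b_5$. For $\theta=1$, $\cS=\{1,2,3\}$ and $(c_1,c_2,c_3)=(\gamma,1,1)$, the side information is
\begin{align}
\gamma\bm X_1+\bm X_2+\bm X_3=(\bm b_1+\bm a_2+\bm a_3)+(\bm a_1+\bm b_1+\bm b_2+\bm b_3)\gamma.
\end{align}
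The coefficient of $\gamma$ supplies the missing bit $\bm a_1$. Five downloaded bits thus deliver a two-bit message, for a rate of $2/5$.
\end{example}

\section{Conclusion}\label{sec:con}
Both terms in the supremum capacity of PIR-PCSI-II come from the single bound \eqref{eq:sum}, which is piecewise linear in the information $t$ that the answer gives about the least exposed message. Its value at $t=0$ is the download $(K-M+1)L$ of the Reed--Solomon scheme, and its value at $t=L/2$ is the download $KL/2$ of the subfield scheme. The converse holds over every field, whereas the two codes need $q\ge\max(K,3)$ and square $q$, respectively. The capacity over an arbitrary fixed field, a question raised in \cite{LJ}, is not determined here.

\end{document}
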